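\documentclass[12pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm,enumitem}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{rem}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\setlist[enumerate]{label=\textup{\roman*)}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\id}{\,\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Cp}{\operatorname{Cap}}

\title{The Least Monotone Drawdown Penalty\\ that Stops Dividends is a Capacity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
An insurer with a L\'evy surplus pays dividends at a rate in $[0,u_0]$ over an infinite horizon, values them with a weight $\beta$, and is charged a bounded running penalty that is monotone in the path of the drawdown. How high must the penalty be to make it optimal, after every past, to pay nothing while the drawdown lies in a given open set $O$ with compact closure in $(0,\infty)$? We show that for every L\'evy process the least height is $\beta$ times the potential-theoretic capacity of $O$. It is attained by a function of the current drawdown, given by the equilibrium measure. For an interval in the diffusion model this function consists of a step, a ramp and a second step. The length of the no-dividend band then grows linearly in the height, whereas it grows at most logarithmically for the indicator penalty of Dudziak and Schmidli. If $u_0$ is below the drift, penalties of this shape also minimise the long-run time in critical drawdown among all feedback strategies that a given height can make optimal.
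\end{abstract}
\medskip

\noindent Classification: Primary 91B05; Secondary 93E20, 60G51, 60J45

\section{Introduction}
\subsection{Problem Formulation}

A supervisor would like an insurer to retain its earnings when the surplus has fallen well below its record. Since capital can leave a company in many ways, a direct ban on payments may be hard to police. An alternative is to attach a cost to the drawdown itself and to leave the decision to the company. Such a cost cannot be arbitrarily high. It is therefore natural to ask what a penalty of a given size can achieve, and what shape it should have.

The time spent in a critical drawdown was studied as a control criterion in \cite{Brinker,BS}; see \cite{SW} for a recent portfolio version. Our starting point is the paper of Dudziak and Schmidli \cite{DS}, who combine this criterion with dividends in a diffusion model. They fix the penalty $\one_{\{z>d\}}$ and show that dividends are suspended on a band around $d$ if and only if the dividend weight $\beta$ is below an explicit constant $\zeta$. We reverse their question: we prescribe the no-dividend region and look for the lowest penalty that produces it. Inverse problems in this spirit are treated in \cite{KS} for optimal stopping and in \cite{Mguni} for impulse control. The principle that the cheapest incentive leaves the agent indifferent is familiar from contract theory \cite{Sannikov}. In the regulatory model of \cite{AWZ}, a no-dividend zone is imposed as a constraint. Capacities and singular control also meet in \cite{AS}, where control is a tool for minimising an energy. To our knowledge, the least penalty has not been determined before, even in the diffusion model.

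Let $X$ be a real L\'evy process with $X(0)=0$, realised on the space of c\`adl\`ag paths with its natural filtration $(\mathcal F_t)$. We assume nothing about its jumps, moments or Gaussian part. Fix $u_0,\beta,r>0$. A strategy is a progressively measurable process $U$ with values in $[0,u_0]$. The controlled surplus and the drawdown started from $z\ge0$ are
\[
X^U(t)=X(t)-\int_0^tU(s)\id s\;,\qquad
\Delta_z^U(t)=\max\Bigl\{z,\sup_{s\le t}X^U(s)\Bigr\}-X^U(t)\;.
\]
As in \cite{DS}, the process is not stopped at ruin. The words increasing and decreasing are used in the weak sense, and $|B|$ is the Lebesgue measure of $B$.

\begin{definition}\label{def:penalty}
A \emph{penalty} is a bounded measurable function $\Phi(t,x)\ge0$ of a time $t\ge 0$ and a non-negative c\`adl\`ag path $x$ such that
\[
x\le y\text{ on }[0,t]\quad\Longrightarrow\quad\Phi(t,x)\le\Phi(t,y)\;.
\]
Its \emph{height} is $\|\Phi\|=\sup\Phi$. It is \emph{Markovian} if $\Phi(t,x)=\varphi(x(t))$ for an increasing function $\varphi$.
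\end{definition}

Thus a penalty may grant a grace period, or depend on the maximal drawdown or on the time already spent above a critical level. A \emph{past} $p$ is the restriction of a non-negative c\`adl\`ag path to an interval $[0,s)$, $s\ge0$, and $p\oplus x$ is the path $p$ followed by $x$. After the past $p$ and with current drawdown $z$, the insurer's value is
\begin{equation}\label{eq:value}
v_\Phi(p,z)=\sup_U\E\Bigl[\int_0^\infty\e^{-rt}\bigl(\beta U(t)-\Phi(s+t,p\oplus\Delta_z^U)\bigr)\id t\Bigr]\;.
\end{equation}

\begin{definition}\label{def:enforce}
Let $B\subset(0,\infty)$ be a Borel set. A strategy \emph{stops} dividends on $B$ if $U(t)=0$ for almost all $(t,\omega)$ with $\Delta_z^U(t)\in B$. It \emph{cuts} them on $B$ if $U(t)<u_0$ for almost all such $(t,\omega)$. A penalty \emph{enforces} a stop (a cut) on $B$ if for every $(p,z)$ some optimal strategy in \eqref{eq:value} stops (cuts) dividends on $B$. It does so \emph{strictly} if, in addition, every optimal strategy has this property.
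\end{definition}

For a Markovian penalty the past plays no role, and the requirement is simply imposed for every initial drawdown.

\subsection{Main Result and Verification Theorem}

Let $Y(t)=u_0t-X(t)$ be the loss process under maximal dividends and $\underline Y(t)=\inf_{s\le t}Y(s)$. For $z>0$ put
\[
\tau_z=\inf\{t:z+\underline Y(t)\le0\}\;,\qquad
Gf(z)=\E\Bigl[\int_0^{\tau_z}\e^{-rt}f(z+Y(t))\id t\Bigr]\;.
\]
Then $\{t<\tau_z\}=\{z+\underline Y(t)>0\}$. The operator $\hat G$ is defined in the same way from $-Y$. We write $B\Subset(0,\infty)$ if $B$ is a Borel set with compact closure in $(0,\infty)$. For such a set let
\[
\Lambda(t)=\int_0^t\one_B(z+Y(s))\id s\;,\quad T_B=\inf\{t:\Lambda(t)>0\}\;,\quad
h_B(z)=\E\bigl[\e^{-rT_B};\,T_B<\tau_z\bigr]\;.
\]
We will see in Section~\ref{sec:capacity} that there is a unique finite measure $\pi_B$ on $\overline B$ with
\begin{equation}\label{eq:equilibrium}
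\int\hat Gf\id\pi_B=\int_0^\infty f(z)h_B(z)\id z\qquad\text{for all Borel }f\ge0\;.
\end{equation}
We set
\[
\psi_B(z)=\pi_B((0,z])\;,\qquad\Cp(B)=\pi_B((0,\infty))\;.
\]
If $B$ is open, then $T_B$ is the first entrance time. In this case $\pi_B$ and $\Cp(B)$ are the classical $r$-equilibrium measure and $r$-capacity for $Y$ killed on leaving $(0,\infty)$; compare \cite[Chapter~II]{Bertoin} and \cite{PS}.

\begin{theorem}\label{thm:main}
Let $X$ be any L\'evy process and let $O\Subset(0,\infty)$ be open and non-empty.
\begin{enumerate}
\item The Markovian penalty $\varphi_O=\beta\psi_O$ has height $\beta\Cp(O)$ and enforces a stop on $O$. The optimal strategy that stops on $O$ can be chosen to pay $u_0$ outside $\overline O$.
\item Every penalty $\Phi$ that enforces a cut on $O$ satisfies
\[
\|\Phi\|\ge\beta\Cp(O)\qquad\text{and}\qquad v_\Phi(p,z)\le v_{\varphi_O}(z)\quad\text{for all }(p,z)\;.
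\]
\item A Markovian penalty of height $\beta\Cp(O)$ that enforces a cut on $O$ equals $\varphi_O$ outside a countable set.
\item For every $F>\beta\Cp(O)$, some Markovian penalty of height at most $F$ strictly enforces a stop on $O$.
\end{enumerate}
\end{theorem}

So memory does not lower the height that is needed, and a partial cut is no cheaper than a complete stop. The lowest penalty is also the one that leaves the most value to the shareholders. Parts ii) and iii) are proved in Section~\ref{sec:lower}. Parts i) and iv) are proved in Section~\ref{sec:construction}, where we also give explicit formulae and treat the supervisor's problem in the diffusion model.

It is convenient to work with the retained rate $A=u_0-U$ and with $C(t)=\int_0^tA(s)\id s$. Then
\[
V(p,z):=\frac{\beta u_0}r-v_\Phi(p,z)=\inf_U\E\Bigl[\int_0^\infty\e^{-rt}\bigl(\beta A(t)+\Phi(s+t,p\oplus\Delta_z^U)\bigr)\id t\Bigr]\;,
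\]
and we call the expectation the \emph{cost} of $U$. We have the Skorohod decomposition $\Delta_z^U=z+Y-C+L$, where $L$ is increasing and $\mathrm dL$ is carried by $\{t:\Delta_z^U(t)=0\}$. Moreover,
\begin{equation}\label{eq:flow}
\Delta_z^U(t)=\max\Bigl\{\Delta_z^U(t')+X^U(t'),\sup_{[t',t]}X^U\Bigr\}-X^U(t)\;,\qquad t'\le t\;.
\end{equation}
Hence the oscillation of $\Delta_z^U$ over an interval is at most that of $Y-C$. The drawdown is increasing in $z$, and with $\Delta_z:=\Delta_z^{u_0}$ we have $\Delta_z^U\le\Delta_z\le\Delta_z^U+C$. In particular, $V(p,\cdot)$ is increasing. The strategy $U=u_0$ shows that $0\le V\le\|\Phi\|/r$.

For bounded Borel $f$ let $Rf(z)=\E[\int_0^\infty\e^{-rt}f(\Delta_z(t))\id t]$. The Markov property gives
\begin{equation}\label{eq:resolvent}
Rf(z)-\e^{-rT}\E[Rf(\Delta_z(T))]=\E\Bigl[\int_0^T\e^{-rt}f(\Delta_z(t))\id t\Bigr]\;.
\end{equation}
If $f$ is continuous at $z$, the right-hand side is $Tf(z)+o(T)$ as $T\downarrow0$.

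For a general L\'evy process, the value function need not be smooth enough for It\^o's formula. The following verification result only needs a Lipschitz bound.

\begin{theorem}[Verification Theorem]\label{thm:verification}
Let $\psi$ be bounded, increasing and right-continuous, and suppose that $H=R\psi$ is Lipschitz with constant $1$. Then, for all $z$, $U$ and $T\in(0,\infty]$,
\begin{equation}\label{eq:verification}
H(z)\le\E\Bigl[\int_0^T\e^{-rt}\bigl(A(t)+\psi(\Delta_z^U(t))\bigr)\id t+\e^{-rT}H(\Delta_z^U(T))\Bigr]\;,
\end{equation}
where the last term is zero for $T=\infty$. Equality holds if $H'=1$ on an open set $O\subset(0,\infty)$ and there is a compact $K\subset O$ such that $A(t)=0$ whenever $\Delta_z^U(t)\notin K$.
\end{theorem}
\begin{proof}
Since $H$ is bounded, it suffices to consider $T<\infty$. Write $\Delta=\Delta_z^U$, $\delta=T/N$, $t_k=k\delta$ and $\xi_k=C(t_k)-C(t_{k-1})\le u_0\delta$. On $[t_{k-1},t_k]$ let $Z_k$ be the drawdown that starts from $\Delta(t_{k-1})$ and evolves under maximal dividends. Then $\Delta\le Z_k\le\Delta+\xi_k$. Applying \eqref{eq:resolvent} on each interval and summing, we find
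\begin{align*}
H(z)=\E\Bigl[&\sum_{k=1}^N\int_{t_{k-1}}^{t_k}\e^{-rt}\psi(Z_k(t))\id t\\
&+\sum_{k=1}^N\e^{-rt_k}\bigl(H(Z_k(t_k))-H(\Delta(t_k))\bigr)+\e^{-rT}H(\Delta(T))\Bigr]\;.
\end{align*}
As $N\to\infty$, the first sum tends to $\int_0^T\e^{-rt}\psi(\Delta(t))\id t$ by right-continuity of $\psi$. The $k$th difference in the second sum lies in $[0,\xi_k]$, and $\sum_k\e^{-rt_k}\xi_k\to\int_0^T\e^{-rt}A(t)\id t$. Bounded convergence yields \eqref{eq:verification}.

For the second claim, choose $\eta>0$ such that the closed $3\eta$-neighbourhood of $K$ lies in $O$, and let $u_0\delta<\eta$. If $\xi_k=0$, the $k$th difference vanishes. If $\xi_k>0$, then $\Delta$ visits a point of $K$ during $[t_{k-1},t_k]$. If in addition $Y$ oscillates by less than $\eta$ on this interval, then $\Delta$ and $Z_k$ stay within $3\eta$ of that point. Neither is reflected, so $Z_k(t_k)=\Delta(t_k)+\xi_k$ and the difference equals $\xi_k$. Replacing all differences by the $\xi_k$ therefore changes the expectation by at most $u_0T\,\Prob[\operatorname{osc}_{[0,\delta]}Y\ge\eta]$, which tends to zero.
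\end{proof}

\section{Properties of the Capacity}\label{sec:capacity}
\subsection{Marginal Costs as Potentials}

Potential theory enters because the derivative of $R\psi$ is the potential of the measure $\mathrm d\psi$. This is a form of the classical duality between reflection and absorption.

\begin{lemma}\label{lem:duality}
Let $\nu$ be a finite measure on $(0,\infty)$ and $\psi(z)=\nu((0,z])$. Then
\[
R\psi(z)-R\psi(0)=\int\hat G\one_{(0,z]}\id\nu\;.
\]
If $\nu$ has a density $f$, this equals $\int_0^zGf(x)\id x$. In particular, $\int g\,Gf=\int f\,\hat Gg$ for Borel $f,g\ge0$.
\end{lemma}
\begin{proof}
Since $\Delta_z(t)=Y(t)+\max\{z,-\underline Y(t)\}$, we have
\[
\psi(\Delta_z(t))-\psi(\Delta_0(t))=\nu\bigl(\{y:Y(t)-\underline Y(t)<y\le z+Y(t)\}\bigr)\;.
\]
By time reversal, $(Y(t),Y(t)-\underline Y(t))$ has the law of $(Y(t),\sup_{s\le t}Y(s))$. The expectation of the right-hand side is thus
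\[
\int\Prob\Bigl[\sup_{s\le t}Y(s)<y,\ y-Y(t)\le z\Bigr]\,\nu(\mathrm dy)\;,
\]
which gives the first formula. The second follows from the substitution $y=x+Y(t)$. Comparing the two gives the last claim for $g=\one_{(0,z]}$ and integrable $f$, and hence in general.
\end{proof}

\subsection{The Equilibrium Measure}

We construct $\pi_B$ by killing at a high rate on $B$. This method goes back to Kac; see \cite{Stroock}. We include the proof because we need the result for every L\'evy process, and with an additional source term $j$.

\begin{prop}\label{prop:equilibrium}
Let $B\Subset(0,\infty)$, let $j:(0,\infty)\to[0,r]$ be Borel and integrable, and put
\[
h(z)=h_B(z)+\E\Bigl[\int_0^{T_B\wedge\tau_z}\e^{-rt}j(z+Y(t))\id t\Bigr]\;.
\]
Then $0\le h\le1$, and $h=1$ almost everywhere on $B$. There is a unique finite measure $\pi$ on $\overline B$ such that $\psi(z)=\pi((0,z])+\int_0^zj(x)\id x$ satisfies
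\begin{equation}\label{eq:slope}
R\psi(z)=R\psi(0)+\int_0^zh(x)\id x\;,\qquad z\ge0\;.
\end{equation}
For $j=0$, this is the unique solution $\pi_B$ of \eqref{eq:equilibrium}. For every $j$, the mass of $\pi$ is at most $\Cp(B)$. Moreover, $\Cp(B)$ does not change if $Y$ is replaced by $-Y$.
\end{prop}
\begin{proof}
Let $B\subset[a,b]$ with $a>0$. If $\psi_1$ and $\psi_2$ are two solutions, then $R(\psi_1-\psi_2)$ is a constant $c$. Letting $T\downarrow0$ in \eqref{eq:resolvent} gives $\psi_1-\psi_2=rc$ outside a countable set. The functions agree on $[0,a)$ and are right-continuous, so they are equal.

For existence, define
\[
h_n(z)=\E\Bigl[\int_0^{\tau_z}\e^{-rt-n\Lambda(t)}(n\one_B+j)(z+Y(t))\id t\Bigr]\;,\qquad f_n=n\one_B(1-h_n)\;.
\]
Because $j\le r$, the integral is at most $\int_0^\infty\mathrm d(-\e^{-rt-n\Lambda(t)})=1$. Hence $0\le h_n\le1$ and $f_n\ge0$. Since $\e^{-n\Lambda(t)}\to\one_{\{t\le T_B\}}$, we have $h_n\to h$ pointwise. The Markov property and the identity
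\[
\int_0^tn\e^{-n(\Lambda(t)-\Lambda(s))}\id\Lambda(s)=1-\e^{-n\Lambda(t)}
\]
give $G(n\one_Bh_n)=G(n\one_B+j)-h_n$, that is, $h_n=G(f_n+j)$. By Lemma~\ref{lem:duality}, $\psi_n(z)=\int_0^z(f_n+j)$ satisfies \eqref{eq:slope} with $h_n$ in place of $h$. In particular,
\[
b+1\ge R\psi_n(b+1)-R\psi_n(0)\ge\|f_n\|_1\int_0^\infty\e^{-rt}\,\Prob[\Delta_0(t)<a,\ \Delta_{b+1}(t)>b]\id t\;.
\]
The integral is positive by right-continuity of the paths, so $\|f_n\|_1$ is bounded. It follows that $\int_B(1-h)=\lim\|f_n\|_1/n=0$. By Helly's theorem, a subsequence of $(\psi_n)$ converges at every point to an increasing function $\psi_*$. This function satisfies \eqref{eq:slope} by bounded convergence, and its right-continuous version $\psi$ is of the required form.

We have to check that $R\psi=R\psi_*$. Let $\psi_*$ have a jump of size $\iota>0$ at $y$; necessarily $y>0$. At any $x>0$, the function $R\psi_*$ then jumps by at least $\iota\,G\one_{\{y\}}(x)$. As $R\psi_*$ is continuous, $G\one_{\{y\}}=0$. If $\Delta_z$ is continuous at $t>0$ and $\Delta_z(t)=y$, then $\inf_{[s,t]}\Delta_z>0$ for some rational $s<t$. Thus
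\[
R\one_{\{y\}}(z)\le\sum_{s\in\mathbb Q,\,s>0}\e^{-rs}\,\E\bigl[G\one_{\{y\}}(\Delta_z(s));\,\Delta_z(s)>0\bigr]=0\;.
\]
There are only countably many jumps, so $R\psi=R\psi_*$.

For $j=0$, conditions \eqref{eq:slope} and \eqref{eq:equilibrium} are equivalent by Lemma~\ref{lem:duality}. By uniqueness, the whole sequence $\|f_n\|_1$ converges to the mass of $\pi$. As $h_n$ increases with $j$, this mass is largest for $j=0$. Finally, let $j=0$ and define $\hat h_n,\hat f_n$ from $-Y$. Lemma~\ref{lem:duality} gives $\int f_n\hat h_n=\int\hat f_nh_n$. This means $\int_B\hat h_n=\int_Bh_n$, and so $\|\hat f_n\|_1=\|f_n\|_1$.
\end{proof}

Letting $z\to\infty$ in \eqref{eq:slope}, we obtain
\begin{equation}\label{eq:mass}
\Cp(B)=r\lim_{z\to\infty}R\psi_B(z)=rR\psi_B(0)+r\int_0^\infty h_B(x)\id x\;.
\end{equation}

\section{A Lower Bound}\label{sec:lower}

The idea is to compare two insurers whose drawdowns differ by $\epsilon$. The better placed one can pay out the difference as soon as the other starts to retain earnings, and can copy it afterwards. Such a switching of paths is used by Karatzas and Shreve \cite{KaSh} to connect singular control with optimal stopping; see \cite{NY} for related pathwise arguments for L\'evy processes. Here it needs neither convexity nor a Markovian penalty.

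\begin{prop}\label{prop:lower}
Let $\Phi$ enforce a cut on $B\Subset(0,\infty)$. Then
\[
D(z)=\inf_pV(p,z)-\beta R\psi_B(z)
\]
is increasing and non-negative, and $\|\Phi\|\ge\beta\Cp(B)$. If equality holds and $\Phi$ is Markovian, given by $\varphi$, then $\varphi=\beta\psi_B$ outside a countable set.
\end{prop}
\begin{proof}
We first show that $D$ is increasing. Fix $p$ and $z>0$, and let $U$ be an optimal strategy that cuts dividends on $B$. Put $S=\inf\{t:C(t)>0\}$. On $[0,S\wedge\tau_z)$ we have $\Delta_z^U=z+Y$, and $U=u_0$ almost everywhere. Almost surely, $z+Y$ therefore spends no time in $B$ during this interval. Hence
\begin{equation}\label{eq:early}
S\le T_B\quad\text{almost surely on }\{T_B<\tau_z\}\;.
\end{equation}
For $0<\epsilon<z$ let $S_\epsilon=\inf\{t:C(t)\ge\epsilon\}$ and $\rho=S_\epsilon\wedge\tau_{z-\epsilon}>0$. Let $\tilde U=u_0$ on $[0,\rho)$ and $\tilde U=U$ afterwards. For $t<\rho$,
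\[
\Delta_{z-\epsilon}^{\tilde U}(t)=z-\epsilon+Y(t)\le z+Y(t)-C(t)\le\Delta_z^U(t)\;.
\]
From time $\rho$ on, including a possible jump at $\rho$, the two surplus processes have the same increments. Letting $t'\uparrow\rho$ in \eqref{eq:flow} shows that the drawdowns remain ordered. By monotonicity, $\tilde U$ never incurs a higher penalty than $U$, so
\[
V(p,z)-V(p,z-\epsilon)\ge\beta\,\E\Bigl[\int_0^\rho\e^{-rt}\id C(t)\Bigr]\;.
\]
On $\{S<\tau_z\}$ we have $S_\epsilon\downarrow S$ and $z+\underline Y(S)>0$. By right-continuity, $\rho=S_\epsilon<\infty$ for small $\epsilon$, and $\epsilon^{-1}\int_0^\rho\e^{-rt}\id C(t)\to\e^{-rS}$. Fatou's lemma and \eqref{eq:early} give
\[
\liminf_{\epsilon\downarrow0}\frac{V(p,z)-V(p,z-\epsilon)}\epsilon\ge\beta\,\E[\e^{-rS};\,S<\tau_z]\ge\beta h_B(z)\;.
\]
The increments of an increasing function dominate the integral of its derivative. By \eqref{eq:slope}, $V(p,\cdot)-\beta R\psi_B$ is thus increasing on $[0,\infty)$, and so is the infimum $D$. In particular, $D$ is measurable.

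Next we show $D(0)\ge0$. Let $U$ be optimal for an arbitrary pair $(p,z)$, write $\Delta=\Delta_z^U$, and let $T>0$. Given $\mathcal F_T$, the process $U(T+\cdot)$ is a strategy for the L\'evy process $X(T+\cdot)-X(T)$. Its conditional cost is therefore at least $\inf_{p'}V(p',\Delta(T))$. Splitting the cost at $T$ and subtracting $\beta$ times \eqref{eq:verification}, we get
\begin{equation}\label{eq:dpp}
\begin{split}
V(p,z)-\beta R\psi_B(z)\ge\E\Bigl[&\int_0^T\e^{-rt}\bigl(\Phi(s+t,p\oplus\Delta)-\beta\psi_B(\Delta(t))\bigr)\id t\\
&+\e^{-rT}D(\Delta(T))\Bigr]\;.
\end{split}
\end{equation}
Take $z=0$ and use $\Phi\ge0$, $\Delta\le\Delta_0$ and $D\ge D(0)$. The infimum over $p$ yields
\[
(1-\e^{-rT})D(0)\ge-\beta\,\E\Bigl[\int_0^T\psi_B(\Delta_0(t))\id t\Bigr]\;.
\]
The right-hand side is $o(T)$ because $\psi_B$ vanishes near zero. Thus $D\ge0$. Now $V\le\|\Phi\|/r$ and \eqref{eq:mass} give
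\[
0\le r\lim_{z\to\infty}D(z)\le\|\Phi\|-\beta\Cp(B)\;.
\]

Finally, suppose that equality holds and $\Phi$ is Markovian. Then $D=0$, that is, $V=\beta R\psi_B$. Dividing \eqref{eq:dpp} by $T$ and letting $T\downarrow0$ gives $\varphi\le\beta\psi_B$ at all common points of continuity. As $\varphi$ is increasing and $\psi_B$ is right-continuous, this holds everywhere. On the other hand, $R\varphi$ is the cost of $U=u_0$, so $R\varphi\ge V=\beta R\psi_B$. Hence $R\varphi=\beta R\psi_B$, and the last claim follows from \eqref{eq:resolvent}.
\end{proof}

By Theorem~\ref{thm:verification} and \eqref{eq:slope}, the minimal cost under $\varphi_O$ is $\beta R\psi_O$, attained by $U=u_0$. Proposition~\ref{prop:lower} therefore proves parts ii) and iii) of Theorem~\ref{thm:main}.

\begin{rem}
By \eqref{eq:mass}, $\Cp(B)\ge r|B|$. Whatever the L\'evy process, a penalty of height $F$ can only enforce a cut on a set of drawdowns of Lebesgue measure at most $F/(r\beta)$.\hfill$\blacksquare$
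\end{rem}

\section{Construction of the Least Penalty}\label{sec:construction}
\subsection{The General Case}

We now need a strategy that stops dividends on $O$. The feedback rule $u_0\one_{\{z\notin O\}}$ may have no solution. For example, in the Cram\'er--Lundberg model with $u_0$ above the premium rate, the drawdown is pushed towards the left end of a band from both sides. We therefore leave the rate on the boundary of $O$ unspecified.

\begin{lemma}\label{lem:strategy}
Let $O\Subset(0,\infty)$ be open and $z\ge0$. There is a strategy $U^*$ that stops dividends on $O$ and pays $u_0$ at almost all times at which the drawdown is outside $\overline O$. It gives equality in \eqref{eq:verification} with $T=\infty$ for every $\psi$ as in Theorem~\ref{thm:verification} with $(R\psi)'=1$ on $O$.
\end{lemma}
\begin{proof}
Choose non-negative Lipschitz functions $\alpha_n\uparrow u_0\one_O$ with compact support in $O$, such that $\alpha_n=u_0$ on any given compact subset of $O$ for large $n$. The drawdown is Lipschitz in $C$ for the supremum norm. Picard iteration therefore gives adapted solutions of
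\[
Z_n=z+Y-C_n+L_n\;,\qquad C_n(t)=\int_0^t\alpha_n(Z_n(s))\id s\;,
\]
where $Z_n$ is the drawdown belonging to $C_n$. The difference $Q=Z_{n+1}-Z_n$ has finite variation, and $\mathrm dL_{n+1}$ does not charge $\{Q>0\}$. By convexity of the positive part and $\alpha_{n+1}\ge\alpha_n$,
\[
Q^+(t)\le\int_{(0,t]}\one_{\{Q(s)>0\}}\id Q(s)\le\operatorname{Lip}(\alpha_n)\int_0^tQ^+(s)\id s\;.
\]
Gronwall's lemma gives $Q\le0$, so $Z_n$ decreases to a limit $Z$.

Fix a path of $Y$. The $C_n$ are uniformly Lipschitz. Let $C$ be a locally uniform limit along a subsequence. Then $Z=z+Y-C+L$ is the drawdown belonging to $C$, and $Z_n\to Z$ locally uniformly along this subsequence. By right-continuity of $Z$, the right derivative of $C$ at $t$ is $u_0$ if $Z(t)\in O$, and $0$ if $Z(t)\notin\overline O$. In particular, $\mathrm dC$ and $\mathrm dL$ are mutually singular. Thus $L-C$ is the Jordan decomposition of $Z-z-Y$, and $C$ does not depend on the subsequence. Hence $C=\lim C_n$ is adapted, and
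\[
U^*(t)=u_0-\limsup_{m\to\infty}m\bigl(C(t)-C((t-1/m)^+)\bigr)
\]
is a strategy with the stated rates.

By Theorem~\ref{thm:verification}, each $C_n$ gives equality in \eqref{eq:verification}. Since $\psi(Z)\le\psi(Z_n)$ and $\int_0^\infty\e^{-rt}\id C_n\to\int_0^\infty\e^{-rt}\id C$ boundedly, so does $C$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, parts \textup{i)} and \textup{iv)}]
By Proposition~\ref{prop:equilibrium}, $R\psi_O$ is Lipschitz with constant $1$ and has slope $1$ on $O$. Theorem~\ref{thm:verification} and Lemma~\ref{lem:strategy} show that $U^*$ is optimal under $\varphi_O$. This is i).

For iv), choose a smooth increasing function $g$ on $\mathbb R$ with $g(0)=0$ and $\{g'>0\}=O$. Let $\mathcal L$ be the generator of $Y$ and $\gamma=rg-\mathcal Lg+u_0g'$. As $g$ vanishes on $(-\infty,\inf O]$, the reflection does not contribute to It\^o's formula for $g(\Delta_z^U)$. For every strategy we obtain
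\begin{equation}\label{eq:dynkin}
\E\Bigl[\int_0^\infty\e^{-rt}\gamma(\Delta_z^U(t))\id t\Bigr]=g(z)+\E\Bigl[\int_0^\infty\e^{-rt}U(t)g'(\Delta_z^U(t))\id t\Bigr]\;.
\end{equation}
So $\gamma$ acts as a tax on dividends paid in $O$. It need not be increasing, and we use the source term $j$ to correct this.

Since $g'$ is smooth with compact support, $\gamma'=rg'-\mathcal Lg'+u_0g''$ is bounded and integrable. Let $\epsilon>0$ be so small that $j=\epsilon|\gamma'|\le r$, and take $\psi$ from Proposition~\ref{prop:equilibrium} for $O$ and this $j$. Then
\[
\varphi=\beta\bigl(\psi+\epsilon(\gamma-\gamma(0))\bigr)
\]
is increasing, $\varphi(0)=0$, and $\|\varphi\|\le\beta\Cp(O)+2\beta\epsilon\|\gamma'\|_1\le F$ for small $\epsilon$. By \eqref{eq:dynkin}, the cost of $U$ under $\varphi$ is, up to a term not depending on $U$,
\[
\beta\,\E\Bigl[\int_0^\infty\e^{-rt}\bigl(A(t)+\psi(\Delta_z^U(t))\bigr)\id t\Bigr]+\beta\epsilon\,\E\Bigl[\int_0^\infty\e^{-rt}U(t)g'(\Delta_z^U(t))\id t\Bigr]\;.
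\]
The strategy $U^*$ minimises the first term and makes the second vanish. It is therefore optimal, and the second term vanishes for every optimal strategy. Thus every optimal strategy stops dividends on $O$.
\end{proof}

\subsection{The Spectrally Negative Case}

Suppose now that $X$ has no positive jumps and that $Y$ does not have monotone paths. This includes the Cram\'er--Lundberg model with a premium rate above $u_0$. Let $\sigma^2\ge0$ be the Gaussian coefficient and $\bar\Pi(x)$ the intensity of claims larger than $x$. Let $\kappa(s)=\log\E[\e^{-sY(1)}]$, and let $\theta$ be the positive root of $\kappa(\theta)=r$. The scale function $W_r$ vanishes on $(-\infty,0)$, is continuous on $[0,\infty)$ and has Laplace transform $1/(\kappa(s)-r)$ for $s>\theta$.

We use two standard facts \cite[Theorem~3.12 and Corollary~8.8]{Kyprianou}. The first passage time of $Y$ below $-x$ has Laplace transform $\e^{-\theta x}$ at $r$. The kernel of $\hat G$ is
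\begin{equation}\label{eq:green}
\hat G(y,\mathrm dz)=\bigl(\e^{-\theta z}W_r(y)-W_r(y-z)\bigr)\id z\;,\qquad y,z>0\;.
\end{equation}

\begin{prop}\label{prop:band}
In this setting, let $k(x)=r+\theta\int_0^\infty\e^{-\theta y}\bar\Pi(x+y)\id y$. For $0<a<b$,
\[
\pi_{(a,b)}(\mathrm dy)=\frac{1+\int_0^aW_r(x)k(b-x)\id x}{W_r(a)}\,\delta_a(\mathrm dy)+k(b-y)\one_{(a,b)}(y)\id y+\frac{\sigma^2\theta}2\,\delta_b(\mathrm dy)\;.
\]
\end{prop}
\begin{proof}
Let $\lambda=\frac12\sigma^2\theta\,\delta_0+k(x)\id x$ on $[0,\infty)$. Integration by parts in the L\'evy--Khintchine formula gives
\[
\frac{\kappa(s)/s-r/\theta}{s-\theta}=\frac{\sigma^2}2+\int_0^\infty\!\!\int_0^\infty\e^{-sx-\theta y}\bar\Pi(x+y)\id y\id x\;.
\]
So $\lambda$ has Laplace transform $\theta(\kappa(s)-r)/(s(s-\theta))$, and
\begin{equation}\label{eq:convolution}
W_r*\lambda(x)=\e^{\theta x}-1\;,\qquad x>0\;.
\end{equation}
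Write $\pi=\pi_{(a,b)}$ and $m=\int W_r\id\pi$. By \eqref{eq:equilibrium} and \eqref{eq:green},
\[
h_{(a,b)}(z)=m\e^{-\theta z}-\int W_r(y-z)\,\pi(\mathrm dy)\qquad\text{for almost all }z>0\;.
\]
For $z>b$ the left-hand side is $\e^{-\theta(z-b)}$, because $Y$ has no negative jumps. Hence $m=\e^{\theta b}$. For $z\in(a,b)$ it is $1$. If $\tilde\pi$ is the image of $\pi$ under $y\mapsto b-y$, this says that $W_r*(\tilde\pi-\lambda)=0$ almost everywhere on $(-\infty,b-a)$. We convolve with $\lambda$, use \eqref{eq:convolution}, and apply $\frac{\mathrm d}{\mathrm dx}(\frac{\mathrm d}{\mathrm dx}-\theta)$ in the sense of distributions. This gives $\tilde\pi=\lambda$ on $[0,b-a)$. The remaining atom is found from
\[
\e^{\theta b}=m=\pi(\{a\})W_r(a)+\e^{\theta b}-1-\int_{b-a}^bW_r(b-x)k(x)\id x\;,
\]
where we used \eqref{eq:convolution} at $x=b$.
\end{proof}

The least penalty thus jumps on entering the band, rises along a convex ramp inside it, and is constant beyond it. There is a second jump at $b$ if and only if the surplus has a Gaussian part.

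\subsection{The Diffusion Case}

From now on, let $X(t)=\mu t+\sigma W(t)$ with $\sigma>0$ and a standard Brownian motion $W$. This is the model of \cite{DS}. Put
\[
q(u)=\sqrt{(\mu-u)^2+2r\sigma^2}\;,\quad\theta_{1,2}(u)=\frac{q(u)\pm(\mu-u)}{\sigma^2}\;,\quad
\zeta(a)=\frac{1-\e^{-2aq(u_0)/\sigma^2}}{q(u_0)}\;.
\]
The critical weight of \cite{DS} is $\zeta(d)$. The function $1/\zeta$ decreases strictly from $\infty$ to $q(u_0)$. In Proposition~\ref{prop:band} we have $k=r$, $\theta=\theta_2(u_0)$ and $W_r(x)=(\e^{\theta_2(u_0)x}-\e^{-\theta_1(u_0)x})/q(u_0)$. This yields
\begin{gather}
\frac{\varphi_{(a,b)}(z)}\beta=\Bigl(\frac1{\zeta(a)}-\frac{\sigma^2\theta_2(u_0)}2\Bigr)\one_{\{z\ge a\}}+r\bigl((z\wedge b)-a\bigr)^++\frac{\sigma^2\theta_2(u_0)}2\one_{\{z\ge b\}}\;,\label{eq:ramp}\\
\Cp((a,b))=\frac1{\zeta(a)}+r(b-a)\;.\label{eq:capband}
\end{gather}
By Theorem~\ref{thm:main}, a stop on $(a,b)$ can be enforced with height at most $F$ if and only if
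\begin{equation}\label{eq:bF}
b\le b_F(a):=a+\frac1r\Bigl(\frac F\beta-\frac1{\zeta(a)}\Bigr)\;.
\end{equation}

\begin{rem}
By \eqref{eq:capband}, $1/\zeta(d)$ is the limiting capacity of a band that shrinks to the point $d$. The symmetry of $\zeta$ about $u_0=\mu$, observed in \cite[Remark~3.2]{DS}, is therefore a special case of the invariance under $Y\mapsto-Y$ in Proposition~\ref{prop:equilibrium}. That invariance holds for every L\'evy process and every $B\Subset(0,\infty)$.\hfill$\blacksquare$
\end{rem}

We compare \eqref{eq:bF} with the single step $F\one_{\{z>d\}}$, where $F,d>0$. After division by $F$, this is the problem of \cite{DS} with weight $\beta/F$. We use the following facts from \cite[Theorems~3.1 and~4.8]{DS}. The value function $v$ is continuously differentiable with $v'(0)=0$. Outside $d$ it is twice continuously differentiable and solves
\begin{equation}\label{eq:hjb}
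-rv-\mu v'+\frac{\sigma^2}2v''+u_0(\beta+v')^+=F\one_{\{z>d\}}\;.
\end{equation}
If $F\zeta(d)\le\beta$, then $-v'<\beta$ outside $d$. If $F\zeta(d)>\beta$, then $\{-v'\ge\beta\}=[z_f,z_g]$ with $0<z_f<d<z_g<\infty$, and it is optimal to stop dividends on $(z_f,z_g)$.

\begin{prop}\label{prop:step}
If $F\zeta(d)>\beta$, the band produced by $F\one_{\{z>d\}}$ satisfies
\[
z_g-z_f\le\frac{q(0)}r\log\Bigl(1+\frac{2q(0)F}{r\sigma^2\beta}\Bigr)\;.
\]
\end{prop}
\begin{proof}
Write $\theta_i=\theta_i(0)$, $x=d-z_f$ and $y=z_g-d$. By \eqref{eq:hjb}, $w=-v'$ solves $\frac12\sigma^2w''-\mu w'-rw=0$ on $(z_f,d)$ and on $(d,z_g)$, and
\[
F=\frac{\sigma^2}2\bigl(w'(d-)-w'(d+)\bigr)\;.
\]
Moreover, $w(z_f)=w(z_g)=\beta$ and $w'(z_f)\ge0\ge w'(z_g)$. Solving the equation from each end and using $\theta_1\theta_2/(\theta_1+\theta_2)=r/q(0)$, we find
\[
w'(d-)\ge\frac{\beta r}{q(0)}(\e^{\theta_1x}-\e^{-\theta_2x})\;,\qquad-w'(d+)\ge\frac{\beta r}{q(0)}(\e^{\theta_2y}-\e^{-\theta_1y})\;.
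\]
Since $\max\{\theta_1x,\theta_2y\}\ge r(x+y)/q(0)$, it follows that $F\ge\frac{\beta r\sigma^2}{2q(0)}(\e^{r(x+y)/q(0)}-1)$.
\end{proof}

Finally, we let the supervisor choose the no-dividend region as well. The key is that an interval has the least capacity among all sets with the same measure and the same left end.

\begin{lemma}\label{lem:isoperimetric}
In the diffusion model, let $B\Subset(0,\infty)$ with $|B|>0$ and $a=\operatorname{ess\,inf}B$. Then $\Cp(B)\ge1/\zeta(a)+r|B|$.
\end{lemma}
\begin{proof}
Null sets do not affect $h_B$, so we may assume $B\subset I=(a,b)$ with $b=\operatorname{ess\,sup}B$. At positive times, Brownian local time is continuous in space and positive at the starting point. Hence $T_B=0$ almost surely for $z\in\{a,b\}$, and $h_B=h_I$ outside $I$. By \eqref{eq:slope}, $R(\psi_B-\psi_I)$ equals a constant $c$ on $[0,a]$. Both $\psi_B$ and $\psi_I$ vanish on $[0,a)$. The strong Markov property at the time $S$ when $\Delta_0$ reaches $a$ gives $c=c\,\E[\e^{-rS}]$, so $c=0$. Now \eqref{eq:mass} yields
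\[
\Cp(I)-\Cp(B)=r\int_I(1-h_B)\le r(|I|-|B|)\;,
\]
and the claim follows from \eqref{eq:capband}.
\end{proof}

Call a Borel function $u:[0,\infty)\to[0,u_0]$ \emph{$F$-implementable} if there is a penalty of height at most $F$ under which, for every $(p,z)$, some optimal strategy satisfies $U(t)=u(\Delta_z^U(t))$ almost everywhere. Ties are thus resolved in favour of the supervisor. If $u_0<\mu$, the drawdown under $u$ is an ergodic reflected diffusion. Its stationary density is proportional to
\[
m_u(z)=\exp\Bigl(-\frac2{\sigma^2}\int_0^z(\mu-u(x))\id x\Bigr)\;.
\]
Let $c$ be a bounded increasing function that is not almost everywhere constant, and let $\mathcal R(u)=\int c\,m_u/\int m_u$ be the long-run average of $c(\Delta)$. For $c=\one_{(d,\infty)}$ this is the fraction of time spent in critical drawdown.

\begin{theorem}\label{thm:design}
Consider the diffusion model with $u_0<\mu$, and let $F>0$.
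\begin{enumerate}
\item If $F\le\beta q(u_0)$, every $F$-implementable $u$ equals $u_0$ almost everywhere.
\item If $F>\beta q(u_0)$, the minimum of $\mathcal R$ over all $F$-implementable functions is attained by
\[
u^a(z)=u_0\one_{\{z\notin(a,b_F(a))\}}
\]
for some $a$ with $F\zeta(a)>\beta$. It is implemented by \eqref{eq:ramp} with $b=b_F(a)$.
\item If $F>\beta q(u_0)$, no function implemented by a single step $F'\one_{\{z>d'\}}$ with $0<F'\le F$ and $d'>0$ attains this minimum.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $u$ be $F$-implementable and suppose that $B=\{u<u_0\}$ has positive measure. We apply Proposition~\ref{prop:lower} and Lemma~\ref{lem:isoperimetric} to $B\cap[1/n,n]$ and let $n\to\infty$. This shows that $a_0=\operatorname{ess\,inf}B$ is positive and that
\begin{equation}\label{eq:budget}
\frac1{\zeta(a_0)}+r|B|\le\frac F\beta\;.
\end{equation}
As $1/\zeta>q(u_0)$, part i) follows.

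For ii), choose $x_0\in[0,\infty)$ such that $c\le\mathcal R(u)$ to the left of $x_0$ and $c\ge\mathcal R(u)$ to the right. We compress $B$ towards $x_0$. Let $x_1=x_0\vee a_0$ and $a=x_1-|B\cap[0,x_1]|\ge a_0$. By \eqref{eq:budget}, $a+|B|\le b_F(a)$. Between $x_0$ and any point $z$, the interval $(a,a+|B|)$ has at least as much measure as $B$. Hence $m_{u^a}/m_{u^a}(x_0)$ is at least $m_u/m_u(x_0)$ to the left of $x_0$, and at most $m_u/m_u(x_0)$ to the right. Therefore
\[
\int\bigl(c-\mathcal R(u)\bigr)\frac{m_{u^a}}{m_{u^a}(x_0)}\le\int\bigl(c-\mathcal R(u)\bigr)\frac{m_u}{m_u(x_0)}=0\;,
\]
that is, $\mathcal R(u^a)\le\mathcal R(u)$. Each $u^a$ is $F$-implementable by Theorem~\ref{thm:main}~i), because the drawdown spends no time at the two ends of the band.

Next, let $\tilde u\le u$ be any two functions that differ on a set of positive measure. Then $m_{\tilde u}/m_u$ is decreasing and not constant, so Chebyshev's covariance inequality gives $\mathcal R(\tilde u)<\mathcal R(u)$. In particular, $\mathcal R(u^a)<\mathcal R(u_0)$. By dominated convergence, $a\mapsto\mathcal R(u^a)$ is continuous on the interval $\{a:F\zeta(a)>\beta\}$ and tends to $\mathcal R(u_0)$ at both ends. It thus attains its minimum, which proves ii).

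For iii), let $v$ be the value function of the step and let $u$ be implemented by it. By It\^o's formula and \eqref{eq:hjb}, the value of a strategy falls short of $v(z)$ by at least
\[
\E\Bigl[\int_0^\infty\e^{-rt}A(t)\bigl(\beta+v'(\Delta_z^U(t))\bigr)^+\id t\Bigr]\;.
\]
The diffusion spends positive expected time in every set of positive measure, so $u=u_0$ almost everywhere on $\{-v'<\beta\}$. If $F'\zeta(d')\le\beta$, then $\mathcal R(u)=\mathcal R(u_0)$ is not minimal. Otherwise the step enforces a stop on $(z_f,z_g)$. It is not of the form \eqref{eq:ramp}, so parts ii) and iii) of Theorem~\ref{thm:main} give $\beta\Cp((z_f,z_g))<F'\le F$. Hence $b_F(z_f)>z_g$ and $\mathcal R(u^{z_f})<\mathcal R(u)$.
\end{proof}

In particular, under the assumptions of part iii), charging for the time spent above $d$ is never the best way to reduce the time spent above $d$. A single step gives the insurer a stronger incentive near $d$ than is needed to stop dividends there. The penalty \eqref{eq:ramp} holds the marginal cost of drawdown at exactly $\beta$ across the band and uses the saving to widen it.

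\section{Numerical Examples}

We take $\mu=3$, $\sigma=2$, $u_0=3$, $r=0.2$ and $d=5$, as in the examples of \cite{DS}. The second column of the table shows the band produced by $\one_{\{z>5\}}$, obtained from \eqref{eq:hjb}. The third is the least height that enforces a stop on the same band. The last shows the longest band with the same left end that height $1$ can enforce. All values are rounded.

\begin{center}
\begin{tabular}{c|c|c|c}
$\beta$&$(z_f,z_g)$&$\beta\Cp((z_f,z_g))$&$(z_f,b_1(z_f))$\\\hline
$0.5$&$(4.45,\ 7.2)$&$0.95$&$(4.45,\ 7.7)$\\
$0.1$&$(3.47,\ 23.3)$&$0.54$&$(3.47,\ 46.4)$\\
$0.02$&$(2.55,\ 46.0)$&$0.21$&$(2.55,\ 244.6)$
\end{tabular}
\end{center}

When $\beta$ is not far below $\zeta(5)\approx0.757$, the band is short and the single step wastes little. For $\beta=0.1$, the least penalty consists of a step of $0.079$ at $z_f$, a ramp of slope $0.02$ and a step of $0.063$ at $z_g$. It needs little more than half the height of the indicator. The last row shows the gap between the linear growth in \eqref{eq:bF} and the logarithmic bound of Proposition~\ref{prop:step}.

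\section{Conclusion}

We determined the lowest monotone drawdown penalty under which an insurer with an arbitrary L\'evy surplus is willing, after every past, to suspend dividends on an open set $O\Subset(0,\infty)$. Its height is $\beta\Cp(O)$, and its increments are $\beta$ times the equilibrium measure. Under this penalty the insurer is indifferent on $O$, and any larger height allows the stop to be made strictly optimal. In the diffusion model the result identifies the constant $\zeta$ of \cite{DS} as a reciprocal capacity. For $u_0<\mu$, it reduces the supervisor's long-run problem over feedback strategies to the choice of one number.

The lower bound relies on the monotonicity in Definition~\ref{def:penalty} and on enforcement after every past. We have not treated penalties that may fall when the drawdown rises, or that are required to work from one initial state only. Theorem~\ref{thm:design} uses the continuity of the paths, and we do not know for which claim size distributions a single band remains the supervisor's best choice.

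\end{document}
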